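# Sublinear Emulation of Logical Reasoning: ReLU Networks with Polynomially Fewer Parameters than Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Zvigelsky and Hart showed that finite-precision circuits are emulated exactly by ReLU networks obtained by replacing each gate with a fixed subnetwork. Such a network is at least as large as the circuit. We show that logical reasoning can be emulated with polynomially fewer parameters than it has steps.

Every AND/OR/NOT formula with $s$ leaves on $n\le s$ variables, of any depth, is computed exactly by a ReLU network with $O(s^{3/4}n^{1/4}\log^2 s)$ non-zero parameters. For formulas of bounded depth the exponent of $s$ falls to $1/2$, which is optimal. A quantifier over $B$ bits, applied to a predicate computable in small space, costs about $2^{B/2}$ parameters instead of $2^B$. These bounds apply to the logical parts of an arbitrary circuit, and no other gate becomes more expensive.

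The proof runs many computations in the Galois conjugates of the network's weights and recovers all their results from one real activation. The networks are deep and use high-precision weights. High precision is unavoidable.

## 1 Introduction

One way to measure the reasoning ability of a neural network is to ask which algorithms it can represent, and at what size. Kratsios, Zvigelsky and Hart (2025), henceforth KZH, treat circuits made of logical, arithmetic, analytic and tropical gates on a finite grid of numbers. Their main theorem replaces every gate by a ReLU network and obtains an exact emulator. They interpret this as an exchange rate: one step of the algorithm becomes roughly one piece of the network. The later compilation theorem of Kratsios et al. (2026) also works gate by gate.

> **Question 1.** Must a network spend a neuron on every step of the reasoning it emulates?

For lookup tables the answer is known to be no, since about $\sqrt N$ parameters can memorize $N$ entries (Vardi, Yehudai and Shamir, 2022a). A lookup is special, however: the input is an address, and only the addressed entry matters. In a logical formula, all gates depend on the input, and the input does not say which of them are relevant. Tabulating a formula on $n$ variables costs about $2^{n/2}$ parameters. This beats its size $s$ only when $n<2\log_2 s$.

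> **Question 2.** Is every formula with $s$ gates, on polynomially fewer than $s$ variables, computed exactly by a ReLU network with polynomially fewer than $s$ parameters?

Our main result, Theorem 1, answers Question 2 affirmatively. It strengthens the size bounds of KZH in three ways.

- **Arbitrary formulas.** A formula of size $s$ on $n$ variables costs $s^{3/4}n^{1/4}$ parameters, up to logarithms.
- **Bounded alternation.** If AND and OR alternate a bounded number of times, it costs $n\sqrt s$, up to logarithms.
- **Quantifiers.** The factor $2^B$ in the cost of a quantifier gate becomes $2^{B/2}$, for predicates with small branching programs.

Theorem 2 shows that the last two exponents are optimal.

**Why the saving is possible.** A real algebraic number of degree $m$ has $m$ conjugates, which can be prescribed almost freely. A network that adds such numbers, and multiplies them by weights, implicitly performs the same operations on every conjugate. We cut a formula into pieces of size $k$ and give each piece its own pair of conjugates.

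The cost lies in reading the results. We show that it is about the number of pieces times the *depth* of the linear computation performed on each. A linear recursion taken from quantum query algorithms evaluates a piece in depth about $\sqrt k$. Computing therefore costs about $k^{3/2}n$ and reading about $s/\sqrt k$. The choice $k=\sqrt{s/n}$ balances the two.

**Remark 1 (Scope).** We improve the number of non-zero parameters, and hence of neurons. The depth of our networks can be comparable to their size. Their weights have polynomially many bits, whereas KZH intend weights only slightly more precise than the data. Individual gate values inside a compressed formula are not exposed, and we do not claim an efficient algorithm for finding the weights. For circuits with unrestricted reuse of intermediate values, our bound remains linear in the number of gates.

### 1.1 Related Literature

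**Neural emulation of circuits.** Gatewise simulation is classical (Parberry, 1994). KZH give the exact finite-precision version improved here, and Kratsios et al. (2026) give an approximate version for real-valued circuits. We know of no earlier bound $s^{1-\varepsilon}\operatorname{poly}(n)$ for all formulas.

**Bit extraction.** Storing data in the digits of a weight goes back to Bartlett, Maiorov and Meir (1998). It underlies the approximation rates of Yarotsky (2018) and the memorization theorem above. Vardi, Yehudai and Shamir (2022b) store a whole layer in one number, but unpack it for each operation, so their simulation saves no parameters. Mao and Xu (2026) stress that savings of this kind concern parameters and not total bits. The same is true here.

**Batch evaluation.** The closest earlier idea is the Merlin–Arthur protocol of Williams (2016). It encodes $K$ evaluations of a low-degree circuit in one polynomial, and certifies a count over $B$ bits in time about $2^{B/2}$. Proposition 1 below has a similar cost, but needs no prover and handles real-valued computations without losing a second factor of the degree. Using complex embeddings as parallel slots comes from homomorphic encryption (Cheon, Kim, Kim and Song, 2017). Our contribution is to hold the slots in a single real activation and to decode them with a network of nearly linear size.

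**Formula evaluation.** Lemma 6 is a form of the known quantum algorithm for AND/OR formulas (Ambainis et al., 2010; Reichardt, 2011; Lee et al., 2011). Lemma 5 is a standard decomposition (Impagliazzo, Meka and Zuckerman, 2012), which Tal (2017) combined with quantum methods to prove lower bounds. For bounded alternation we use the probabilistic polynomials of Beigel, Reingold and Spielman (1991) and Tarui (1993). We prove the versions that we need.

## 2 Preliminaries

### 2.1 Digital Computing and Networks

As in KZH, data lie in the grid
$$\mathbb R_q=\{a2^{-q}:a\in\mathbb Z,\ |a|<2^{2q+1}\},\qquad q\ge1.$$
A number *has $p$ bits* if it is a multiple of $2^{-p}$ of absolute value at most $2^p$.

A *network* is a feedforward ReLU network with skip connections allowed. Each neuron applies $\operatorname{ReLU}(u)=\max\{u,0\}$ to an affine function of the inputs and earlier neurons. The outputs are affine functions of the inputs and neurons. The *size* is the number of non-zero weights and biases.

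### 2.2 Circuits and Formulas

A *$\mathbb G$-circuit* is a circuit over the gates in Table 1 of KZH. These are:

- propositional connectives, and quantifiers over bit strings;
- bit encoders, decoders and shifts;
- bitwise and modular addition and multiplication;
- identities, constants, indicators and integer rounding;
- minimum, maximum, median and majority.

A *branching program* on $y\in\{0,1\}^n$ is an acyclic graph with a start node, an accepting sink and a rejecting sink. Every non-sink node reads one variable and has one outgoing edge for each value. A *$\lambda$-atom*, for $\lambda\ge3$, is a Boolean function computed by such a program with at most $\lambda$ nodes. Literals and constants are $3$-atoms. Negations and restrictions of $\lambda$-atoms are $\lambda$-atoms.

**Definition 1 (Formula).** An *$(s,\lambda)$-formula* is a binary tree with $s$ leaves, with AND or OR at each inner node and a $\lambda$-atom at each leaf. It has *alternation depth* at most $\Delta$ if every root-to-leaf path has at most $\Delta$ maximal runs of equal connectives.

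By De Morgan's laws, a tree of one-bit NOT, AND, OR, NAND and implication gates with $s$ incoming wires computes an $(s,3)$-formula. If $\phi(x,y)$ is a $\lambda$-atom, the gate $\forall x\in\{0,1\}^B\,\phi(x,y)$ is a conjunction of $2^B$ such atoms in $y$.

### 2.3 Block Surgery

**Definition 2 (Block).** A *block* is a set of gates with a distinguished root. Every gate of the block has a path to the root, and only the root's value is used outside the block. Given a partition of a circuit into blocks, a *block surgery* replaces each block by a network computing the same function of its incoming wires.

Ordering the blocks by their roots shows that the result is acyclic. Singleton blocks give the gatewise surgery of KZH.

### 2.4 Notation

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\{u\}$ is the fractional part of $u$. Norms are Euclidean or spectral. For a block with $s$ atoms that reads $n\ge1$ distinct bits, we put $L=\log(4sn\lambda)$.

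## 3 Main Results

**Theorem 1 (Sublinear Circuit Emulation).** *Let $\mathcal A$ be a $\mathbb G$-circuit, partitioned in any way into blocks of the types in Table 1. There is a block surgery in which each block is replaced by a network of the size listed. The resulting network agrees with $\mathcal A$ on every admissible input in $\mathbb R_q^d$. Its size is at most an absolute constant times the sum of the listed sizes.*

*In rows (a)–(c), all weights and activations of a block have $O(W^2)$ bits, where $W$ is the listed bound.*

| | Block | Size | Gatewise emulation in KZH |
|---|---|---|---|
| (a) | Any $(s,\lambda)$-formula | $O(\lambda^2s^{3/4}n^{1/4}L^2)$ | at least linear in $s$ |
| (b) | $(s,\lambda)$-formula of alternation depth $\le\Delta$, $\Delta\ge1$ | $\lambda^2n\sqrt s\,L^{O(\Delta)}$ | at least linear in $s$ |
| (c) | Sum, AND, OR or majority of $s$ $\lambda$-atoms | $O(\lambda^2\sqrt{sn}\,L^2)$ | at least linear in $s$ |
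| (d) | Bit encoder, floor, ceiling | $O(q)$ | exponential in $q$ |
| (e) | Modular addition; multiplication | $O(q)$ | width and depth $O(q)$; $O(q^2)$ |
| (f) | Quantifier over $B$ bits, any predicate network of size $S$ | $O(2^BS)$ | $O(2^BS)$ |
| (g) | Median of $r$ numbers | $O(r\log^2(2r))$ | width and depth $O(r)$ |
| (h) | Any other gate, with $r$ input and output wires | $O(r)$ | at least linear in $r$ |

*Table 1: Emulation costs. Rows (a)–(c) are the new results. The others follow from standard constructions and make the theorem apply to every $\mathbb G$-circuit.*

The atoms in rows (a)–(c) may be unrelated to one another, and the tree may have any shape. With $\lambda=3$, row (a) gives a polynomial saving whenever $s\ge n^{1+\varepsilon}$.

A standard counting argument shows how far such savings can go.

**Theorem 2 (Limits of Compression).** *There is $c>0$ with the following property. For all large $B$ and all $p\ge1$, some conjunction of at most $2^B$ clauses on $B$ variables satisfies both statements below.*

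1. *Every network computing it, with arbitrary real weights, has size at least $c\,2^{B/2}$.*
2. *Every network computing it with $p$-bit parameters has size at least $c\,2^B/(p+B)$.*

A clause is a $(B+2)$-atom. Thus the exponent $1/2$ in rows (b) and (c) cannot be lowered, even at the price of an arbitrary polynomial in $n$ and $\lambda$. By the second statement, a polynomial saving requires polynomially long weights in general. In particular, Theorem 1 cannot be obtained by finding a smaller bounded fan-in Boolean circuit and emulating it gate by gate.

**Remark 2 (Intermediate Precision).** Let $n\le k\le s$. Cut a formula by Lemma 5 and apply row (a) to each piece separately. This gives size $O(\lambda^2s(n/k)^{1/4}L^2)$ using numbers with only $(k\lambda)^{O(1)}$ bits.

## 4 Applications

### 4.1 Quantified Reasoning

**Corollary 1 (Quantifiers).** *Let $\phi(x,y)$ be a $\lambda$-atom, where $x\in\{0,1\}^B$ and $y\in\{0,1\}^n$. Suppose that $n,\lambda=2^{o(B)}$. The following functions of $y$ are computed exactly by networks of the stated sizes.*

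1. *$\forall x\,\phi$, $\exists x\,\phi$ and $\#\{x:\phi(x,y)=1\}$: size $2^{B/2+o(B)}$.*
2. *$Q_1x_1\cdots Q_Bx_B\,\phi$, for a prefix with $o(B/\log B)$ alternations: size $2^{B/2+o(B)}$.*
3. *$Q_1x_1\cdots Q_Bx_B\,\phi$, for an arbitrary prefix: size $2^{3B/4+o(B)}$.*

*The hypothesis on $\lambda$ holds if $\phi$ has a fan-in-two Boolean circuit of depth $o(B)$. It also holds if $\phi$ has such a circuit of any depth with at most $B^{2-\varepsilon}$ gates and inputs.*

Gatewise emulation uses $2^B$ copies of $\phi$ in each case. For the special case of counting solutions of CNFs of fixed clause width, the recently announced subexponential algorithms do better; see Brunner et al. (2026).

### 4.2 First-Order Properties of Graphs

**Corollary 2 (Model Checking).** *Fix a prenex first-order sentence about graphs with $t$ quantifiers. A network of size $N^{t/2+2}(\log N)^{O(1)}$ decides it from the adjacency matrix of any $N$-vertex graph. A network of size $O(N^{t/2+1}\log^2N)$ counts the copies of a fixed $t$-vertex graph. The constants depend on the sentence or the pattern.*

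Direct emulation of the quantifiers has size of order $N^t$.

### 4.3 Minimax Dynamic Programming

**Corollary 3 (Game Trees).** *Consider a tree of minimum and maximum gates with $s\ge2$ leaves, each labelled by one of $n\le s$ variables. It is computed exactly on $\mathbb R_q^n$ by a network of size $O(q\,s^{3/4}n^{1/4}\log^2s)$.*

## 5 Conclusion

The number of steps in a logical argument overestimates, by a polynomial factor, the number of parameters needed to emulate it. This holds for every AND/OR/NOT formula that is polynomially longer than its input. For bounded alternation, the correct exponent is $1/2$.

**Future Work.** For arbitrary formulas, the least $\alpha$ for which size $s^{\alpha+o(1)}\operatorname{poly}(n)$ suffices lies in $[1/2,3/4]$. We do not know its value. We also leave open whether a polynomial saving is possible with XOR gates at arbitrary inner nodes, or with unrestricted fan-out.

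# Appendix

Appendix A proves Theorem 1; its central step is Proposition 1. Appendices B and C prove Theorem 2 and the corollaries. Appendix D states the quoted results.

## A Proof of Theorem 1

### A.1 Elementary Programs and Single Gates

An *elementary program* on a finite set of inputs is a sequence of operations. Each forms one of the following from inputs or earlier values $u,v,\beta$:

- $au+bv+c$, for constants $a,b,c$;
- $\mathbf 1[u\ge0]$;
- $\beta u$, provided that $\beta$ always lies in $\{0,1\}$.

**Lemma 1.** *An elementary program with $N$ operations is computed exactly by a network of size $O(N)$. If its inputs and constants have $p\ge1$ bits, the weights and activations can be taken to have $O(Np)$ bits.*

*Proof.* Choose a power of two $C$ such that every non-zero value taken has absolute value in $[1/C,C]$. Then
$$u=\operatorname{ReLU}(u+C)-C,\qquad \mathbf 1[u\ge0]=\operatorname{ReLU}(Cu+1)-\operatorname{ReLU}(Cu),$$
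$$\beta u=\operatorname{ReLU}(u+2C\beta-C)-C\beta .$$
Store each value in one neuron by the first identity. Each operation then costs $O(1)$ parameters. Each adds $O(p)$ bits to the values, so $C=2^{O(Np)}$ suffices. ∎

The first identity also shows that sizes add, up to a constant factor, when blocks are composed. It remains to prove the rows of Table 1.

For $u\in[0,1)$, repeat the step $b=\mathbf 1[u\ge1/2]$, $u\leftarrow2u-b$. This yields the first $R$ binary digits of $u$ in $O(R)$ operations. We call this *digit extraction*.

**Lemma 2.** *Rows (d)–(h) hold.*

*Proof.* The sign and absolute value of $x\in\mathbb R_q$ cost $O(1)$ operations. The digits in $|x|=\sum_i\beta_i2^i$ cost $O(q)$. Decoding is a linear combination followed by a conditional change of sign.

The exact product $|x||x'|=\sum_i2^i\beta_i|x'|$ costs $O(q)$. An exact sum or product has $O(q)$ digits, all of which we extract. Rounding and reduction modulo $2^{q+1}$ then cost $O(q)$. This proves (d) and (e), and the same argument handles bitwise arithmetic.

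Connectives, shifts, identities, constants, indicators and majority need $O(r)$ affine operations and comparisons. So do maximum and minimum, since $\max(u,v)=v+\mathbf 1[u\ge v](u-v)$. The median follows from Batcher's sorting network. For (f), evaluate $2^B$ copies of the predicate and combine their truth values. ∎

An atom is evaluated in $O(\lambda)$ operations by computing which nodes of its program are visited. Hence the blocks in (a)–(c) cost $O(\lambda s)$ directly. This is within the stated bounds when $s\le n$, so **in proving those rows we assume $s>n$.**

### A.2 Matrix Programs

A *term* is a matrix $c\,\ell(y)\,e_ae_b^\top$, where $c\in[-1,1]$ and $\ell(y)$ is $1$, $y_i$ or $1-y_i$.

**Definition 3.** Let $E\ge2$ and $\Gamma\ge1$. A *$(D,E,\Gamma)$-program* is a sequence of at most $D$ composable matrices $M_1(y),M_2(y),\dots$ such that:

1. each has dimensions at most $E$ and is a sum of at most $E$ terms;
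2. the first has one column and the last has one row;
3. $\|M_b(y)\cdots M_a(y)\|\le\Gamma$ for all $a\le b$ and all $y\in\{0,1\}^n$.

Its *value* is the full product, a real number.

Each matrix has norm at most $E$, so $\Gamma=E^D$ is always valid. We first give all programs the same sparsity pattern, using generalized connection networks (Thompson, 1978).

**Lemma 3 (Common Pattern).** *Let $E$ be a power of two. There are $T=O(D\log E)$ sets $\mathcal P_t\subseteq[E]^2$, each of size at most $2E$ and depending only on $D,E$, with the following property. The value of any $(D,E,\Gamma)$-program equals $(X_T(y)\cdots X_1(y))_{11}$, where:*

- *$X_t$ is supported on $\mathcal P_t$;*
- *each entry has the form $\sum_{i=0}^nc_iy_i$, with $y_0=1$ and $|c_i|\le1$;*
- *every product of consecutive factors has norm at most $E^2\Gamma$.*

*Proof.* Call an $E\times E$ matrix a *selection* if it acts by $(Sv)_e=v_{b(e)}$ for some map $b:[E]\to[E]$. Selections are closed under products and have norm at most $\sqrt E$.

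Let $b'$ be the non-decreasing rearrangement of $b$. We perform $S$ in three phases.

1. Permute the coordinates so that each required $v_a$ sits at the start of the interval $\{e:b'(e)=a\}$.
2. In round $t=0,\dots,\log E-1$, position $e$ copies position $e-2^t$ if its offset in its interval lies in $[2^t,2^{t+1})$. Otherwise it keeps its value.
3. Permute the coordinates to undo the rearrangement.

Apply Beneš's theorem to phases 1 and 3. This writes $S$ as a product of $O(\log E)$ selections, each supported on a fixed pattern with at most two positions per row.

Now extend the program to length $D$ with $1\times1$ identities, and pad all matrices with zeros to size $E\times E$. Each matrix can be written as
$$\sum_{e=1}^Ec_e\ell_e\,e_{a(e)}e_{b(e)}^\top=S'^\top\operatorname{diag}(c_e\ell_e)\,S$$
with selections $S,S'$. Factor these as above. A consecutive product within one such factorization has norm at most $\sqrt E\cdot\sqrt E=E$. Any consecutive product consists of at most two of these and one consecutive product of original matrices. ∎

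### A.3 Prescribing Galois Conjugates

Let $m\ge3$, $\theta=2^{1/m}$ and $\zeta=e^{2\pi\mathrm i/m}$. The polynomial $X^m-2$ is irreducible by Eisenstein's criterion. Hence $\theta\mapsto\theta\zeta^j$ defines an injective ring homomorphism $\sigma_j:\mathbb Z[\theta]\to\mathbb C$ for each $j\in\mathbb Z/m$. Here $\sigma_0$ is the identity and $\sigma_{-j}=\overline{\sigma_j}$. For $\alpha=\sum_{a=0}^{m-1}c_a\theta^a\in\mathbb Z[\theta]$,
$$\sum_j\sigma_j(\alpha)=mc_0\in\mathbb Z.\tag{1}$$

**Lemma 4.** *Let $(z_j)_{j\in\mathbb Z/m}$ be complex numbers with $z_{-j}=\overline{z_j}$.*

1. *Some $\alpha\in\mathbb Z[\theta]$ satisfies $|\sigma_j(\alpha)-z_j|\le m$ for all $j$.*
2. *For $0<\eta\le1$, some $\gamma\in\mathbb Z[\theta]$ satisfies $|\sigma_j(\gamma)-z_j|\le\eta$ for all $j\ne0$, and $|\gamma|\le(3m^2/\eta)^m$.*

*Proof.* (1) The numbers $x_a=\frac1m\sum_jz_j\zeta^{-aj}$ are real, and $\sum_ax_a\zeta^{aj}=z_j$. Let $c_a$ be an integer nearest to $x_a\theta^{-a}$. Then $|c_a\theta^a-x_a|\le1$, so $\alpha=\sum_ac_a\theta^a$ works.

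(2) Put $N=\lceil2m^2/\eta\rceil$. Dirichlet's theorem gives integers $c_0,\dots,c_{m-1}$ with $1\le c_0\le N^{m-1}$ and $|c_a-c_0\theta^{-a}|\le1/N$. Let $\beta=\sum_ac_a\theta^a$. This is non-zero because $c_0\ne0$, and $|\beta|\le2mN^{m-1}$. For $j\ne0$ we have $\sum_a\zeta^{aj}=0$, so
$$0<|\sigma_j(\beta)|=\Big|\sum_a(c_a\theta^a-c_0)\zeta^{aj}\Big|\le\frac{2m}N\le\frac\eta m .$$
Apply (1) with targets $z_j/\sigma_j(\beta)$ for $j\ne0$, and target $0$ for $j=0$. For the resulting $\alpha$, put $\gamma=\alpha\beta$. The errors are at most $m\cdot\eta/m=\eta$, and $|\gamma|\le2m^2N^{m-1}\le N^m\le(3m^2/\eta)^m$. ∎

### A.4 Many Programs in One Network

Evaluating $K$ matrix programs separately takes about $DEK$ operations. The next result replaces the product $EK$ by a sum.

**Proposition 1 (Packing).** *Let $f_1,\dots,f_K$ be the values of $K$ arbitrary $(D,E,\Gamma)$-programs on $\{0,1\}^n$. Put*
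$$W=D\log E\,\big(En+K\log(DE\Gamma Kn)\big).$$
*There is an elementary program with $O(W)$ operations and $O(W)$-bit constants whose outputs satisfy $|v_j(y)-f_j(y)|\le1/20$ for all $j$ and $y$.*

*Proof.* We may assume that $E$ and $\Gamma$ are powers of two. Apply Lemma 3 to obtain factors $X_t^{(j)}$ for $t\in[T]$ and $j\in[K]$. Set
$$m=2K+1,\quad G=E^2\Gamma,\quad H=8G,\quad\delta=\frac1{100},\quad\varepsilon=\frac{\delta}{2TG^2},\quad Q=\Big\lceil\frac{2E(n+1)m}{\varepsilon}\Big\rceil .$$
Thus $\log Q=O(\log(DE\Gamma Kn))$. Extend the index $j$ to $\mathbb Z/m$ by putting $X_t^{(-j)}=X_t^{(j)}$ and $X_t^{(0)}=0$. Accordingly $f_{-j}=f_j$ and $f_0=0$.

**Step 1: Placing the programs in the conjugates.** Fix $t$, a position in $\mathcal P_t$ and an index $0\le i\le n$. Let $c^{(j)}$ be the coefficient of $y_i$ at that position of $X_t^{(j)}$. Lemma 4(1) gives an element of $\mathbb Z[\theta]$ whose $j$-th conjugate is within $m$ of $Qc^{(j)}$, for every $j$.

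Use these elements as the coefficients of a matrix $\widehat X_t(y)$ over $\mathbb Z[\theta]$. It has at most $2E(n+1)$ coefficients, so
$$\big\|Q^{-1}\sigma_j(\widehat X_t(y))-X_t^{(j)}(y)\big\|\le\varepsilon.\tag{2}$$
Define
$$\alpha(y)=(\widehat X_T(y)\cdots\widehat X_1(y))_{11}\in\mathbb Z[\theta],\qquad Y_j=Q^{-T}\sigma_j(\alpha(y)).$$
Since $\sigma_j$ is a homomorphism, $Y_j$ is the $(1,1)$ entry of the product of the perturbed matrices in (2). Expand this product. A summand with $r$ error factors contains at most $r+1$ consecutive products of unperturbed factors, so its norm is at most $G^{r+1}\varepsilon^r$. As $TG\varepsilon\le1$,
$$|Y_j-f_j|\le G\big((1+G\varepsilon)^T-1\big)\le2TG^2\varepsilon=\delta.\tag{3}$$
In particular, $|Y_j|\le2G$ and $|Y_0|\le\delta$.

**Step 2: Each value is a fixed multiple of $Y_0$ modulo one.** Fix $j\in[K]$. Apply Lemma 4(2) with
$$z_j=z_{-j}=-\frac{Q^{-T}}{2H},\qquad z_i=0\ \text{ otherwise},\qquad\eta=\frac{Q^{-T}\delta}{2mGH}.$$
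Call the result $\gamma_j$, and put $\mu_j=Q^T\gamma_j$. This real number does not depend on $y$. All the $\mu_j$ satisfy $|\mu_j|\le2^{R_0}$ for a positive integer $R_0=O(KT\log Q)$.

Equation (1), applied to $\gamma_j\alpha(y)$, gives
$$\mu_jY_0+\sum_{i\ne0}Q^T\sigma_i(\gamma_j)\,Y_i\in\mathbb Z.$$
The sum is within $m\cdot Q^T\eta\cdot2G=\delta/H$ of $-(Y_j+Y_{-j})/(2H)$. By (3), that number is within $\delta/H$ of $-f_j/H$. Therefore
$$\operatorname{dist}\big(\mu_jY_0-f_j/H,\ \mathbb Z\big)\le2\delta/H.\tag{4}$$

**Step 3: Computing the digits of $Y_0$.** Put $R=R_0+\lceil\log(H/\delta)\rceil$. Round the real coefficients of each $Q^{-1}\widehat X_t$ to $R+O(\log Q)$ bits, so that each matrix changes by at most $2^{-R}/T$ in norm.

By (2) with $j=0$, both the original and the rounded matrices have norm at most $1$. Telescoping shows that the $(1,1)$ entry $\widetilde Y$ of the rounded product satisfies $|\widetilde Y-Y_0|\le2^{-R}$.

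We compute $\widetilde Y$ by applying the rounded matrices successively to $e_1$. This uses only linear combinations and multiplication by the bits $y_i$. It takes $O(TEn)$ operations.

Since $\widetilde Y+1/2\in[0,1)$, we can extract its first $R$ digits $b_1,\dots,b_R$. Then
$$\Big|Y_0+\frac12-\sum_{r=1}^Rb_r2^{-r}\Big|\le2\cdot2^{-R}.\tag{5}$$

**Step 4: Reducing all $K$ multiples at once.** Let $P$ be the least power of two that is at least $(R+1)H/\delta$. Then $\log P=O(\log Q)$. Put $b_0=1$ and
$$a_{j0}=\Big\lfloor P\Big\{\frac{1-\mu_j}2\Big\}\Big\rfloor,\qquad a_{jr}=\big\lfloor P\{\mu_j2^{-r}\}\big\rfloor\ \ (r\ge1),\qquad Z_j=\sum_{r=0}^Ra_{jr}b_r .$$
Each $Z_j$ is an integer in $[0,P^2)$.

Modulo one, $Z_j/P$ is within $(R+1)/P\le\delta/H$ of $(1-\mu_j)/2+\sum_{r\ge1}b_r\mu_j2^{-r}$. By (5), the latter is within $2\delta/H$ of $\mu_jY_0+1/2$. Together with (4), this places $Z_j/P$ within $5\delta/H$ of $1/2+f_j/H$ modulo one. That number lies in $[3/8,5/8]$, so no wrap-around occurs. Hence
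$$v_j:=H\big(\{Z_j/P\}-\tfrac12\big)\quad\text{satisfies}\quad|v_j-f_j|\le5\delta=\tfrac1{20}.$$

To obtain all the $Z_j$, compute the single linear form
$$\sum_{r=0}^R\Big(\sum_{j=1}^Ka_{jr}P^{-2j}\Big)b_r=\sum_{j=1}^KZ_jP^{-2j}\in[0,1).$$
Its coefficients are constants, so this takes $O(R)$ operations. Its first $2K\log P$ digits list the digits of $Z_1,\dots,Z_K$. Each $v_j$ is an affine function of the last $\log P$ digits of $Z_j$.

The total number of operations is $O(TEn+R+K\log P)=O(W)$. All constants have $O(R+K\log Q)=O(W)$ bits. ∎

### A.5 Counting and Quantifiers: Row (c)

The *transition matrix* $J(y)$ of a $\lambda$-atom sends the basis vector of each node to that of its successor on input $y$, and fixes the sinks. It is a sum of at most $2\lambda$ terms. Each power of $J(y)$ has a single $1$ in each column, so its norm is at most $\sqrt\lambda$. The power $J(y)^\lambda$ sends the start node to the sink that is reached.

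Let $k=\lceil\sqrt{s/n}\,\rceil$. Divide the atoms into $K=O(\sqrt{sn})$ groups of at most $k$. For each group, put a $1$ at every start node, apply the block-diagonal transition matrix $\lambda$ times, and add the accepting coordinates. This is a $(\lambda+2,E,E^3)$-program with $E=2k\lambda$. Its value is the number of true atoms in the group.

Proposition 1 approximates all these counts in
$$O\big(\lambda L(k\lambda n+KL)\big)=O(\lambda^2\sqrt{sn}\,L^2)$$
operations. Each count equals $\lfloor v_j+1/2\rfloor$, which digit extraction finds in $O(L)$ operations. Adding the counts gives the exact sum. One comparison then gives AND, OR or majority. ∎

### A.6 Cutting a Formula

**Lemma 5.** *Let $F$ be an $(s,\lambda)$-formula and let $1\le k\le s$ be an integer. Then $F$ is computed by $O(s/k)$ binary AND/OR gates from the values of $O(s/k)$ formulas in $y$. Each of these has at most $2k$ leaves, which are $\lambda$-atoms, and alternation depth at most that of $F$.*

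*Proof.* The case $k=s$ is trivial. Otherwise, call a node *heavy* if it has more than $k$ leaves below it.

Heavy nodes with no heavy child have disjoint subtrees with at most $2k$ leaves. There are fewer than $s/k$ of them, and we take their subtrees as pieces. There are also fewer than $s/k$ nodes with two heavy children, and we keep these as gates.

The remaining heavy nodes form at most $2s/k$ maximal paths. Weight each such node by the number of leaves below its light child, which is at most $k$. Cut each path greedily into segments of weight less than $2k$, all but the last of weight at least $k$. There are at most $3s/k$ segments.

A segment with its light subtrees is a formula $F'(y,z)$ with at most $2k$ leaves. Here $z$ is the value of the heavy node just below the segment. Since $F'$ is monotone in $z$,
$$F'(y,z)=F'(y,0)\vee\big(z\wedge F'(y,1)\big).$$
Take $F'(y,0)$ and $F'(y,1)$ as pieces. ∎

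### A.7 Formulas of Arbitrary Depth: Row (a)

Fix a formula $F$ with leaf set $[k]$ and leaf values $z\in\{0,1\}^k$. Write $I_v$ for the set of leaves below a node $v$. We work in $\mathbb R^{k+1}$, with coordinates $0,1,\dots,k$.

**Lemma 6 (Evaluation by Two Reflections).** *There is an orthogonal projection $\Lambda$, independent of $z$, with the following properties. Put*
$$\Pi=\operatorname{diag}(1,z),\qquad U=(2\Pi-I)(2\Lambda-I),\qquad N=\lceil2\sqrt{k+1}\,\rceil,\qquad A=\frac1N\sum_{t=0}^{N-1}U^t .$$

1. *If $F$ is true, then $\|Ae_0\|^2\ge1/2$. If $F$ is false, then $\|Ae_0\|^2\le1/4$.*
2. *For every node $v$, the submatrix of $\Lambda$ with rows in $I_v$ and columns outside $I_v$ has rank at most one.*

*Proof.* We assign to every node a unit vector $\tau_v$ supported on $I_v$, and positive numbers $w_0,w_1$ with $w_0w_1=|I_v|$. At leaf $i$, take $\tau_i=e_i$ and $w_0=w_1=1$.

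At an inner node $v$, mark the data of its two children by primes. Let $c=1$ if $v$ is an OR, and $c=0$ if it is an AND. Define
$$w_c=w_c'+w_c'',\qquad w_{1-c}=|I_v|/w_c,\qquad p'=w_c'/w_c,\qquad p''=w_c''/w_c,$$
$$\tau_v=\sqrt{p'}\,\tau'+\sqrt{p''}\,\tau'',\qquad h_v=\sqrt{p''}\,\tau'-\sqrt{p'}\,\tau''.$$
By induction, $\tau_v$ and the vectors $h$ of the inner nodes at or below $v$ form an orthonormal basis of $\mathbb R^{I_v}$. Let $V_1(v)$ be the span of those $h$ that belong to OR nodes, and $V_0(v)$ the span of those that belong to AND nodes.

*Claim.* If $v$ has value $b$, some $u\in\tau_v+V_b(v)$ is supported on leaves of value $b$ and has $\|u\|^2\le w_b$.

This is clear at a leaf. Suppose that an inner node has value $c$. Then one child, say the first, has value $c$, and we take $u=u'/\sqrt{p'}$. This works because $\tau'/\sqrt{p'}=\tau_v+\sqrt{p''/p'}\,h_v$ and $w_c'/p'=w_c$.

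If the node has value $1-c$, so do both children. Take $u=\sqrt{p'}u'+\sqrt{p''}u''$. Its squared norm is at most
$$\frac{w_c'w_{1-c}'+w_c''w_{1-c}''}{w_c}=\frac{|I_v|}{w_c}=w_{1-c}.$$
This proves the claim.

Now let $\tau,w_b,V_b$ refer to the root. Put $a=w_1^{-1/2}$ and $g=e_0+a\tau$. Let $\Lambda$ be the orthogonal projection onto $V_1\oplus\mathbb Rg$. Let $u$ be the vector given by the claim at the root.

If $F$ is true, then $\psi=e_0+au$ is fixed by $\Lambda$ and $\Pi$, and $\|\psi\|^2\le2$. Hence $\langle Ae_0,\psi\rangle=\langle e_0,\psi\rangle=1$. By Cauchy–Schwarz, $\|Ae_0\|^2\ge1/2$.

If $F$ is false, put $\xi=e_0-u/a$. It is orthogonal to $V_1$ and to $g$, so $\Lambda\xi=0$. Also $\Pi\xi=e_0$ and $\|\xi\|^2\le1+w_0w_1=k+1$. Thus $U\xi=\xi-2e_0$, and
$$\|Ae_0\|=\frac{\|(I-U^N)\xi\|}{2N}\le\frac{\sqrt{k+1}}N\le\frac12,$$
because $U$ is orthogonal. This proves (1).

For (2), write $\Lambda=gg^\top/\|g\|^2+\sum hh^\top$, where the sum is over OR nodes. Each vector in this expression either vanishes outside $I_v$, or restricts on $I_v$ to a multiple of $\tau_v$. So every column of the submatrix is a multiple of $\tau_v$. ∎

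The matrix $\Lambda$ may be dense. Property (2) lets us apply it with few terms, by the usual splitting of a hierarchical matrix (Hackbusch, 1999).

**Lemma 7.** *The function $y\mapsto\|Ae_0\|^2$ is the value of a $(D,E,2E^{10})$-program with $D=O(\lambda\sqrt k)$ and $E=O(k(\lambda+\log k))$.*

*Proof.* **Step 1: A sparse factorization of $\Lambda$.** Let $J\subseteq[k]$ with $|J|\ge2$. Descend from the root, always to the child containing more of $J$. Stop at the first node $v$ with $|J\cap I_v|\le2|J|/3$. Then $|J\cap I_v|>|J|/3$.

Split $J$ into $J\cap I_v$ and $J\setminus I_v$. The two off-diagonal blocks of $\Lambda[J,J]$ have rank at most one and norm at most one. Each is therefore an outer product of two vectors of norm at most one, supported in $J$.

First split off coordinate $0$, whose off-diagonal blocks also have rank at most one. Then apply this splitting recursively to $[k]$. The recursion has depth $O(\log 2k)$, and its sets at each level are disjoint. We obtain
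$$\Lambda=\sum_{i=1}^{O(k)}x_i\,\tilde x_i^\top,$$
where the vectors have entries in $[-1,1]$ and $O(k\log 2k)$ non-zero entries in total.

**Step 2: The recursion.** Since $U$ is orthogonal,
$$\|Ae_0\|^2=\sum_{t=0}^{N-1}c_t\langle e_0,U^te_0\rangle,\qquad c_0=\frac1N,\quad c_t=\frac{2(N-t)}{N^2}\ \ (t\ge1).$$
The $c_t$ are non-negative and sum to one. Start from $(u,\rho)=(e_0,0)$, perform the rounds
$$(u,\rho)\mapsto(Uu,\ \rho+c_tu_0),\qquad t=0,\dots,N-1,$$
and output $\rho$. A product of consecutive rounds has the form $(u,\rho)\mapsto(U^ju,\rho+\langle f,u\rangle)$ with $\|f\|\le1$. Its norm is at most $2$.

**Step 3: One round.** A round is a product of $\lambda+4$ matrices.

- One matrix updates $\rho$ and appends the numbers $\tilde x_i^\top u$.
- One matrix forms $(2\Lambda-I)u$ and drops the appended numbers.
- One matrix places coordinate $i$ at the start node of the $i$-th atom, for each $i\in[k]$.
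- The block-diagonal transition matrix is applied $\lambda$ times.
- One matrix takes the accepting minus the rejecting coordinate of each atom.

The last three items multiply coordinate $i$ by $2z_i-1$, and carry coordinate $0$ and $\rho$ unchanged.

All dimensions and numbers of terms are at most $E=O(k(\lambda+\log k))$. A consecutive product inside a round has norm at most $E^4\sqrt\lambda\le E^5$. The initial column and final row have norm one. Any consecutive product contains at most two partial rounds, so its norm is at most $2E^{10}$. ∎

*Proof of row (a).* Apply Lemma 5 with $k=\lceil\sqrt{s/n}\,\rceil$. Apply Lemma 7 to each of the $K=O(s/k)$ pieces, and then Proposition 1 to all of them together. By Lemma 6, piece $j$ is true exactly when $v_j\ge3/8$. Recombining the pieces costs $O(s/k)$. The total is
$$O\Big(\lambda\sqrt k\,L\,\big(k(\lambda+L)n+\tfrac skL\big)\Big)=O\big(\lambda^2L^2\sqrt k\sqrt{sn}\big)=O\big(\lambda^2s^{3/4}n^{1/4}L^2\big).\qquad∎$$

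### A.8 Bounded Alternation: Row (b)

Apply Lemma 5 with $k=\lceil\sqrt s\,\rceil$. In each piece, merge adjacent equal connectives. The piece then has depth at most $\Delta$, fewer than $2k$ gates, and fan-in at most $2k$.

**Step 1: A random polynomial for each piece.** Consider a gate with Boolean inputs $z_i$. Choose $j$ uniformly from $\{1,\dots,\lceil\log4k\rceil\}$. Put each index into a set $S$ independently with probability $2^{-j}$.

Suppose that $w\ge1$ inputs equal $1$. For the $j$ with $2w\le2^j<4w$, the set $S$ contains exactly one of them with probability $w2^{-j}(1-2^{-j})^{w-1}\ge1/8$. Hence, for $r=O(L^2)$ independent sets and any fixed $z$,
$$\operatorname{NOR}(z)=\prod_{t=1}^r\Big(1-\sum_{i\in S_t}z_i\Big)$$
holds except with probability $1/(20k)$. For $z=0$ it always holds.

Replace every gate by such an expression, using $\operatorname{OR}(z)=1-\operatorname{NOR}(z)$ and $\operatorname{AND}(z)=\operatorname{NOR}(1-z)$. Take a union bound over the gates, each evaluated at its correct inputs. For each $y$, the resulting expression equals the piece with probability at least $9/10$.

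Take $4n+1$ independent copies. By Hoeffding's inequality, a majority are wrong at a given $y$ with probability at most $e^{-0.32(4n+1)}<2^{-n}$. We can therefore fix copies of which a majority are right at every $y$.

**Step 2: Conversion to matrix programs.** Represent an expression by an acyclic graph with a source and a terminal. Its value is the sum, over source–terminal paths, of the products of the edge labels.

An atom is represented by its branching program, with literals as labels, a new source edge labelled $1$, and the accepting sink as terminal. The constants $\pm1$ are single edges. Sums are parallel compositions and products are series compositions.

Each level of the piece multiplies the number of edges and the longest path length by $O(r)$. The final graph has $k\lambda L^{O(\Delta)}$ edges, and its source–terminal paths have length at most $D_0=\lambda L^{O(\Delta)}$.

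Add a loop labelled $1$ at the terminal. The expression is then one entry of the $D_0$-th power of the weighted adjacency matrix. This is a $(D,E,E^D)$-program with $D=\lambda L^{O(\Delta)}$ and $E=k\lambda L^{O(\Delta)}$.

**Step 3: Packing.** There are $K=O(n\sqrt s)$ copies in all. Proposition 1 approximates their values in
$$\lambda L^{O(\Delta)}\big(k\lambda n+K\lambda\big)=\lambda^2n\sqrt s\,L^{O(\Delta)}$$
operations. The bit $\mathbf 1[v_j\ge1/2]$ is correct whenever copy $j$ is. A majority vote therefore gives each piece exactly, and Lemma 5 recombines the pieces. ∎

In each of rows (a)–(c) we have built an elementary program with $O(W)$ operations and $O(W)$-bit constants, where $W$ is the listed bound. Lemma 1 gives the size and precision claims. Together with Lemma 2, this completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Every $f:\{0,1\}^B\to\{0,1\}$ is the conjunction of the clauses "$y\ne x$" over $x\in f^{-1}(0)$. It suffices to show that each statement fails for fewer than half of these $2^{2^B}$ functions.

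In a network of size at most $W$, at most $W$ neurons influence the output. The positions of its parameters can therefore be chosen in $(W+B)^{O(W)}$ ways.

Fix these positions. For each input and each set of active neurons, the pre-activations and the output minus $1/2$ are polynomials of degree at most $W+1$ in the $W$ parameters. There are at most $(W+1)2^{W+B}$ such polynomials. Their signs determine which neurons are active on each input, and hence determine the Boolean function computed.

By Warren's bound, networks of size at most $W$ compute at most $2^{O(W(W+B))}$ Boolean functions in total. For $W\le c\,2^{B/2}$ with $c$ small, this is fewer than half of all functions.

With $p$-bit parameters and $W\le2^B$, there are only $2^{O(W(p+B))}$ networks. For $W\le c\,2^B/(p+B)$, this is again fewer than half. ∎

## C Proofs of the Applications

*Proof of Corollary 1.* Expanding the quantifiers gives a $(2^B,\lambda)$-formula. Its alternation depth is the number of quantifier blocks, and $L=O(B)$. The three claims follow from rows (c), (b) and (a), respectively.

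A fan-in-two circuit of depth $h$ unfolds into an AND/OR formula with $2^{O(h)}$ literals. Short-circuit evaluation turns this into a branching program with one node per literal and two sinks. The assertion about circuits of size $B^{2-\varepsilon}$ follows from Williams's result in Appendix D. ∎

*Proof of Corollary 2.* Once the $t$ vertices are fixed, the quantifier-free part reads a bounded number of adjacency bits. It is therefore an $O(1)$-atom. Apply row (b) with $s=N^t$, $n\le N^2$ and $\Delta\le t$. To count copies of a pattern, apply row (c) to its possible embeddings and divide by its number of automorphisms. ∎

*Proof of Corollary 3.* Let $F(x)$ be the value of the tree. Replace minimum by AND and maximum by OR. The resulting formula computes $\mathbf 1[F(x)\ge t]$ from the $n$ bits $\mathbf 1[x_i\ge t]$.

Start with $t=-2^{q+1}$. For $j=q+1,q,\dots,-q$, add $2^j$ to $t$ if $F(x)\ge t+2^j$. At the end, $t=F(x)$. Each of the $2q+2$ rounds uses $n$ comparisons and one network from row (a). Since $n\le s^{3/4}n^{1/4}$, the bound follows. ∎

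## D Quoted Results

- **Dirichlet's theorem.** For reals $x_1,\dots,x_r$ and an integer $N\ge1$, there are integers $1\le c_0\le N^r$ and $c_1,\dots,c_r$ with $|c_0x_a-c_a|\le1/N$ for all $a$.
- **Beneš (1965).** There are $2r-1$ fixed perfect matchings on $2^r$ positions such that every permutation is obtained by passing through them in order and swapping some of the pairs in each.
- **Batcher (1968).** A fixed network of $O(r\log^2(2r))$ comparators sorts $r$ numbers.
- **Warren (1968), in the form of Goldberg and Jerrum (1995).** For $N\ge W$, any $N$ real polynomials of degree at most $d\ge1$ in $W$ variables realize at most $(8edN/W)^W$ sign vectors in $\{-,0,+\}^N$.
- **Williams (2025, Corollary 1.4).** There is a constant $c$ such that every bounded fan-in circuit of size $S$ with at most $S$ inputs has a branching program of size at most $2^{c\sqrt S\log^cS}$.

## References

- A. Ambainis, A. Childs, B. Reichardt, R. Špalek, S. Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM J. Comput.*, 2010.
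- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- K. Batcher. Sorting networks and their applications. *AFIPS*, 1968.
- R. Beigel, N. Reingold, D. Spielman. The perceptron strikes back. *Structure in Complexity Theory*, 1991.
- V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- J. Brunner et al. (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.
- J. H. Cheon, A. Kim, M. Kim, Y. Song. Homomorphic encryption for arithmetic of approximate numbers. *ASIACRYPT*, 2017.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices, Part I. *Computing*, 1999.
- R. Impagliazzo, R. Meka, D. Zuckerman. Pseudorandomness from shrinkage. *FOCS*, 2012.
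- A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
- A. Kratsios, D. Zvigelsky, B. Hart. Quantifying the limits of AI reasoning: systematic neural network representations of algorithms. arXiv:2508.18526, 2025.
- T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
- T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.
- I. Parberry. *Circuit Complexity and Neural Networks*. MIT Press, 1994.
- B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.
- A. Tal. Formula lower bounds via the quantum method. *STOC*, 2017.
- J. Tarui. Probabilistic polynomials, $AC^0$ functions and the polynomial-time hierarchy. *Theoret. Comput. Sci.*, 1993.
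- C. Thompson. Generalized connection networks for parallel processor intercommunication. *IEEE Trans. Comput.*, 1978.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022a.
- G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. arXiv:2202.03841, 2022b.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- R. Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. arXiv:1601.04743, 2016.
- R. Williams. Simulating time with square-root space. arXiv:2502.17779, 2025.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
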